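\documentclass[11pt]{article}
\usepackage{natbib,amssymb,amsmath,amsthm,fullpage}

\newcommand{\Exp}[1]{\text{E}[#1]}
\newcommand{\Var}[1]{\text{Var}[#1]}
\newcommand{\Cov}[1]{\text{Cov}[#1]}
\newcommand{\bl}[1]{{\mathbf #1}}
\newcommand{\tr}{\text{tr}}
\newcommand{\Gr}{\text{Gr}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{Leakage and symmetry in tests of row covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a matrix normal regression model with $p$ columns and $m\geq 2$
residual degrees of freedom. A function of the residuals is leakage-free if,
under every row covariance, its distribution does not depend on the column
covariance. Hoff (2016) obtained such statistics from invariance under all
nonsingular transformations of the columns, and showed that invariant
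statistics are constant when $p\geq m$. We ask how much of this limitation
survives without full invariance. For $p>m$ we show that at most a fraction
$m/p$ of the variance of any leakage-free statistic is explained by the Gram
matrix that would be sufficient if the column covariance were known. This is
sharp up to a factor of five. For every $p$, a non-randomized function of the
residual Gram matrix is exactly leakage-free only if it is fully invariant.
Rotations are the only compact obstruction: if $5\leq m\leq p-4$, a compact
group of column transformations admits a non-constant, invariant, leakage-free
statistic if and only if it contains no conjugate of $SO(p)$. If
$p\geq\max(m+2,5)$, the power function of any invariant test on $k<m$ columns
is reproduced exactly by a test that ignores the order and the units of the
variables. Finally, for $2\leq p\leq m-2$, a uniformly most powerful invariant
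test against two or more non-proportional residual row covariances exists only
if they are rank-one spikes with a common direction and sign.
\end{abstract}

\section{Introduction}

Dependence among the rows of an $n\times p$ data matrix is often described by
the matrix normal regression model
\begin{equation}
 N_{n\times p}(\bl X\bl B^T,\Sigma\otimes\Psi),
 \label{eqn:model}
\end{equation}
in which $\bl X$ is a known design matrix of rank $q$, $\Psi$ is the row
covariance and $\Sigma$ is the column covariance. We write $m=n-q$ and assume
$m\geq 2$. The hypothesis of interest is $H:\Psi=\bl I$, and $\Sigma$ is an
unrestricted nuisance parameter.

An obvious basis for a test is the Gram matrix $\bl R\bl R^T$ of the
least-squares residuals. \citet{efron_2009} observed that $\Sigma$ ``leaks''
into the distribution of estimates of this kind. The tests of
\citet{muralidharan_2010}, \citet{chen_liu_2018} and
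\citet{touloumis_etal_2021} account for $\Sigma$ through asymptotic
approximations. An exact level for all $\Sigma$ can be obtained from the
left-spherical scores of \citet{lauter_etal_1998}. In each case the power
generally still depends on $\Sigma$.

\citet{hoff_2016} removed the dependence altogether by requiring invariance
under all nonsingular linear transformations of the columns. He proved that
this leaves only trivial tests when $p\geq m$. To analyze a gene expression
dataset he therefore kept the first 32 of its 20,426 variables. The resulting
test is free of leakage, but as a function of the whole matrix it is not
invariant, and its verdict depends on the order in which the genes are listed.
So invariance is sufficient for removing leakage but not necessary, and the
impossibility theorem leaves two questions open. Could a cleverly chosen
function of $\bl R\bl R^T$ be leakage-free? And can a leakage-free test treat
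the variables symmetrically when $p\geq m$? Questions of this type go back to
\citet{dantzig_1940}, who asked whether a test of a normal mean can have power
free of the variance. Classical converses, which deduce invariance of a test
from invariance of its power, rely on completeness
\citep{berk_bickel_1968,lehmann_romano_2005}. As the 32-variable test shows,
their conclusion is false in model (\ref{eqn:model}).

This article answers the first question in the negative and the second in the
affirmative. After some preliminaries in Section 2, we prove in Section 3 a
lower bound that assumes no invariance under column transformations: when
$p>m$, at least a fraction $1-m/p$ of the variance of a leakage-free function of
the residuals is noise, in a sense made precise there. We also show that for
all $p$, the only non-randomized, exactly leakage-free functions of
$\bl R\bl R^T$ are Hoff's invariant ones. In particular, for leakage-free
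statistics his impossibility theorem extends from the general linear group to
the orthogonal group.

In Section 4 we show that for $5\leq m\leq p-4$ it extends to no compact group
except those containing a conjugate of $SO(p)$. It also fails for the group of
relabelings and changes of units. For that group, if $p\geq\max(m+2,5)$, one
can select any number $k<m$ of variables using the data, and the span of the
selected columns is distributed as if they had been fixed in advance, under the
null and under every alternative. In Section 5 we show that Hoff's optimality
theorem has no room for extension either. When $2\leq p\leq m-2$, his rank-one
spiked model and its negative-spike counterpart are the only ones with two or
more distinguishable alternatives and a uniformly most powerful (UMP) invariant
test. Open questions are discussed in Section 6.

\section{Leakage-free statistics}

\subsection{Reduction and definitions}

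All statistics in this article are functions of the residuals. Following
\citet[Section 2.2]{hoff_2016}, we express the residuals in an orthonormal
basis of the complement of the column space of $\bl X$. This gives a mean-zero
matrix whose row covariance ranges over all $m\times m$ positive definite
matrices. Reusing the symbol $\Psi$ for this residual row covariance, we write
\[
 \bl Y=(\bl y_1,\ldots,\bl y_p)\stackrel{d}{=}\Psi^{1/2}\bl Z\Sigma^{1/2}
 \in\mathbb R^{m\times p},
\]
where $\bl Z$ has independent standard normal entries. The Gram matrix
$\bl S=\bl Y\bl Y^T$ is a one-to-one function of $\bl R\bl R^T$. Every
distribution in the model is equivalent to Lebesgue measure, to which ``a.e.''
refers.

A statistic $T(\bl Y)$ is a Borel function with values in a standard Borel
space, and so is non-randomized. It is \emph{leakage-free} if for each $\Psi$
its distribution is the same for all $\Sigma$. It is invariant under a group
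$\mathcal K$ of $p\times p$ matrices if $T(\bl Y\bl K)=T(\bl Y)$ for all
$\bl K\in\mathcal K$, and \emph{fully invariant} if this holds for
$\mathcal K=GL(p)$. We use three known facts.
\begin{description}
\item[F1.] Fully invariant statistics are the functions of the column space of
$\bl Y$, and so are a.e.\ constant if $p\geq m$
\citep[Theorem 1 and Corollary 1]{hoff_2016}.
\item[F2.] If $T(\bl Y\bl A)=T(\bl Y)$ a.e.\ for each $\bl A\in GL(p)$, then $T$
equals a fully invariant statistic a.e.\
\citep[Theorem 6.5.1]{lehmann_romano_2005}.
\item[F3.] If $\Sigma$ is fixed, the model is an exponential family with an open
natural parameter set, and $\bl S_\Sigma=\bl Y\Sigma^{-1}\bl Y^T$ is complete
and sufficient for $\Psi$.
\end{description}

\subsection{Equivariant subspaces}

Let $\Gr(k,m)$ be the set of $k$-dimensional subspaces of $\mathbb R^m$, with
$1\leq k<m$. We say that a statistic $V\in\Gr(k,m)$ has the
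\emph{$k$-column law} if for all $(\Psi,\Sigma)$ it is distributed as
$\Psi^{1/2}V_0$, where $V_0$ is uniform on $\Gr(k,m)$. The span of $k$ fixed
columns of $\bl Y$ has this law. Any of Hoff's tests for a matrix with $k$
columns can therefore be applied to such a $V$, with the same critical value
and the same power function. If the columns of $\bl U$ are an orthonormal basis
of $V$, the density of $V$ with respect to the uniform distribution is
\begin{equation}
 |\Psi|^{-k/2}\,|\bl U^T\Psi^{-1}\bl U|^{-m/2}
 \label{eqn:macg}
\end{equation}
\citep{chikuse_2003}. Most of our constructions use the following observation.

\begin{lemma}
Let $V(\bl Y)\in\Gr(k,m)$ be defined on a set of full measure that is closed
under left multiplication by $GL(m)$, and suppose that
$V(\bl L\bl Y)=\bl L\,V(\bl Y)$ there for all $\bl L\in GL(m)$. Then $V$ has the
$k$-column law.
\label{lem:equiv}
\end{lemma}
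\begin{proof}
We have $V(\Psi^{1/2}\bl Z\Sigma^{1/2})=\Psi^{1/2}V_0$ with
$V_0=V(\bl Z\Sigma^{1/2})$. For orthogonal $\bl O$,
$\bl OV_0=V(\bl O\bl Z\Sigma^{1/2})\stackrel{d}{=}V_0$. Thus $V_0$ is uniform.
\end{proof}

The lemma allows us to replace $\bl Y$ by scores $\bl Y\bl A$ whose weights
depend on the row space of $\bl Y$. It is a variant of the idea of
\citet{lauter_etal_1998}, who allow the weights to depend on $\bl Y^T\bl Y$ and
preserve the null distribution. Restricting to the row space preserves the
non-null distributions as well.

\section{Leakage and the Gram matrix}

\subsection{A lower bound on noise}

Whatever the true value of $\Sigma$, the conditional distribution of $\bl Y$
given $\bl S_\Sigma$ does not involve $\Psi$. Any variation of a statistic that
remains after conditioning on $\bl S_\Sigma$ is therefore noise for the purpose
of inference about $\Psi$. For a wide matrix, a leakage-free statistic consists
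of little else.

\begin{theorem}
Let $p>m$ and let $T$ be leakage-free. For every $(\Psi,\Sigma)$ and every real
function $g$ with $\Exp{g(T)^2}<\infty$,
\begin{equation}
 \Var{\,\Exp{g(T)\mid\bl S_\Sigma}\,}\ \leq\ \frac mp\,\Var{g(T)}.
 \label{eqn:noise}
\end{equation}
For no $p>m\geq2$ can the factor $m/p$ be replaced by a number smaller than
$m/(5p)$.
\label{thm:noise}
\end{theorem}

The proof combines an averaging argument of Hunt--Stein type with the variance
bound for $U$-statistics. \citet{dembo_etal_2001} obtain the same ratio for the
squared maximal correlation of partial sums.

\begin{proof}
Replacing $T(\bl Y)$ by $T(\bl Y\Sigma^{1/2})$, which is also leakage-free, we
may take $\Sigma=\bl I$. By truncation we may assume that
$u(\bl Y)=g(T(\bl Y))$ is bounded.

We first find a function of only $m$ columns that has the same mean as $u$.
Write $\bl Y=(\bl Y_1,\bl Y_2)$ with $\bl Y_1$ square. Let $\bl C_\tau$ be an
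$m\times(p-m)$ matrix of independent $N(0,\tau^2)$ entries, independent of
$\bl Y$. Given $\bl C_\tau$, the matrix $(\bl Y_1,\bl Y_1\bl C_\tau+\bl Y_2)$ is
$\bl Y$ times a nonsingular matrix, and so is matrix normal with row covariance
$\Psi$. Since $T$ is leakage-free,
\[
 u\big(\bl Y_1,\ \bl Y_1(\bl C_\tau+\bl Y_1^{-1}\bl Y_2)\big)
 \stackrel{d}{=}u(\bl Y).
\]
For fixed $\bl Y$, the total variation distance between the laws of
$\bl C_\tau+\bl Y_1^{-1}\bl Y_2$ and $\bl C_\tau$ tends to zero as
$\tau\to\infty$. By dominated convergence, the law of
$u(\bl Y_1,\bl Y_1\bl C_\tau)$ tends to that of $u(\bl Y)$ in total variation,
for every $\Psi$.

Let $u_\tau(\bl Y_1)$ be the average of $u(\bl Y_1,\bl Y_1\bl C_\tau)$ over
$\bl C_\tau$. These functions are uniformly bounded and do not depend on
$\Psi$. Along some sequence $\tau\to\infty$ they have a weak-$*$ limit $v$ in
$L^\infty(\mathbb R^{m\times m})$, which is also their weak $L^2$ limit under
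each $\Psi$. Using Jensen's inequality for the last step, we have for every
$\Psi$
\begin{equation}
 \Exp{v(\bl Y_1)}=\Exp{u(\bl Y)},\qquad
 \Exp{v(\bl Y_1)^2}\leq\liminf\Exp{u_\tau(\bl Y_1)^2}\leq\Exp{u(\bl Y)^2}.
 \label{eqn:v}
\end{equation}

By F3, the first relation implies
$\Exp{u\mid\bl S}=\Exp{v(\bl Y_1)\mid\bl S}$. Permuting the columns changes
neither $\bl S$ nor the law of $\bl Y$. Hence
$\Exp{u\mid\bl S}=\Exp{\bar v\mid\bl S}$, where $\bar v$ is the average of $v$
over all ordered $m$-tuples of distinct columns. Now $\bar v$ is a $U$-statistic
of degree $m$ in $p$ i.i.d.\ columns, so its variance is at most $m/p$ times
that of its kernel \citep[Section 5]{hoeffding_1948}. With (\ref{eqn:v}), this
gives
\[
 \Var{\,\Exp{u\mid\bl S}\,}\leq\Var{\bar v}\leq\frac mp\Var{v(\bl Y_1)}
 \leq\frac mp\Var{u}.
\]

For the last claim take $\Psi=\bl I$ and $\Sigma=\bl I$. Let $\bl G$ be the
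projection onto the span of the first $k$ columns, let $\bl c$ be a unit vector,
and let $t=\bl c^T\bl G\bl c$ be Hoff's test statistic for a spike in direction
$\bl c$. It has the beta$(k/2,(m-k)/2)$ distribution, so
$\Var t=2k(m-k)/[m^2(m+2)]$. Put $\Delta=\bl c\bl c^T-\bl I/m$. By rotational
symmetry, $\Exp{\bl S\mid\bl G}=m\bl G+(p-k)\bl I$, and therefore
$\Cov{t,\tr(\Delta\bl S)}=m\Var t$. Also
$\Var{\tr(\Delta\bl S)}=2p(m-1)/m$. The squared correlation of $t$ and
$\tr(\Delta\bl S)$ is thus
\[
 \frac mp\cdot\frac{k(m-k)}{(m-1)(m+2)}.
\]
This is a lower bound for $\Var{\,\Exp{t\mid\bl S}\,}/\Var t$, and it is at
least $m/(5p)$ when $k=\lfloor m/2\rfloor$.
\end{proof}

The bound can be restated in terms of two analysts who apply one test to the
same data in different coordinates.

\begin{corollary}
Let $p>m$, and let $\phi\in\{0,1\}$ be a leakage-free test with power $\beta$ at
$\Psi$. If $\Sigma=\bl I$ and $\bl O$ is uniform on $O(p)$ and independent of
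$\bl Y$, then
\[
 \Pr\big(\phi(\bl Y)\neq\phi(\bl Y\bl O)\big)\geq 2\beta(1-\beta)(1-m/p).
\]
\end{corollary}
\begin{proof}
Given $\bl S$, the matrices $\bl Y$ and $\bl Y\bl O$ are independent and uniform
on the same $O(p)$-orbit. The probability is therefore
$2\Exp{\,\Var{\phi\mid\bl S}\,}$. Apply (\ref{eqn:noise}).
\end{proof}

Analysts with independent datasets would disagree with probability
$2\beta(1-\beta)$. For the dimensions of the gene expression example, with
column means removed, $m/p=62/20426\approx0.003$. In this setting, sharing the
data does almost nothing to make them agree.

\subsection{Functions of the Gram matrix}

If $p>m$, Theorem \ref{thm:noise} implies that a leakage-free function of
$\bl S$ is constant. The next result covers all dimensions. Its proof applies
the classical completeness argument to the submodel $\Sigma=\bl I$.

\begin{theorem}
For any $p$, a statistic that is a function of $\bl S$ is leakage-free if and
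only if it equals a fully invariant statistic a.e. In particular, if $p\geq m$
it is leakage-free only if it is a.e.\ constant.
\label{thm:gram}
\end{theorem}
\begin{proof}
Fully invariant statistics are clearly leakage-free. For the converse, we may
assume after a Borel embedding that $T$ takes values in $[0,1]$. Fix
$\bl A\in GL(p)$, put $T_{\bl A}(\bl Y)=T(\bl Y\bl A)$, and take
$\Sigma=\bl I$. Then $T_{\bl A}$ and $T$ have the same law for every $\Psi$.
Equality of their means and F3 give $\Exp{T_{\bl A}\mid\bl S}=T$. Equality of
their second moments then gives
\[
 \Exp{(T_{\bl A}-T)^2}=\Exp{T_{\bl A}^2}-\Exp{T^2}=0.
\]
The result follows from F2 and F1.
\end{proof}

Neither randomization nor a small amount of leakage can be allowed in this
theorem. To see this, let $p\geq m$ and let $\phi$ be a test based on the span
of the first $k<m$ columns, with power function $\beta(\Psi)$.
\begin{description}
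\item[Randomized tests:] The average $\Phi$ of $\phi(\bl Y\bl O)$ over
$\bl O\in O(p)$ is a scale-invariant function of $\bl S$. Rejecting with
probability $\Phi$ gives power $\beta(\Psi)$ for all $\Sigma$.
\item[Small leakage:] Reject when the fractional part of $N\log\tr(\bl S)$ is
less than $\Phi$. Given $\bl Z/\|\bl Z\|$, this is the event that
$N\log\|\bl Z\|^2$ modulo one lies in an arc of length $\Phi$. That variable is
independent of $\bl Z/\|\bl Z\|$ and tends to the uniform distribution as
$N\to\infty$. The power therefore tends to $\beta(\Psi)$ uniformly in
$(\Psi,\Sigma)$.
\end{description}
The second test simply uses remote digits of the data as a random number
generator.

\section{Symmetric statistics without leakage}

The functions of $\bl S$ are the $O(p)$-invariant statistics. Theorem
\ref{thm:gram} thus says that for $p\geq m$, rotational symmetry rules out
non-trivial leakage-free statistics. We now show that many other symmetries do
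not.

\subsection{Labels and units}

The simplest example is a rule for selecting variables. For $p>m$, let
\[
 h_j=\bl y_j^T\bl S^{-1}\bl y_j
\]
be the leverage of column $j$, and keep the $k$ columns with the largest
leverages. Ties have probability zero, because the rational function $h_i-h_j$
is nonzero when $\bl y_i=\bl 0$ and the other columns are generic. The leverages
are unchanged by $\bl Y\mapsto\bl L\bl Y$. By Lemma \ref{lem:equiv}, the span of
the selected columns has the $k$-column law, and it does not depend on the order
of the variables.

This rule does depend on their units. Standardizing the columns first is not
covered by the lemma, since it destroys the equivariance. Let $\mathcal M$ be
the group generated by the permutation matrices and the nonsingular diagonal
matrices.

\begin{theorem}
\label{thm:monomial}
\mbox{}
\begin{enumerate}
\item[(a)] If $p\geq\max(m+2,5)$ and $1\leq k<m$, there is a rule for selecting
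$k$ columns whose span is $\mathcal M$-invariant and has the $k$-column law.
\item[(b)] For every $p$ there is an $\mathcal M$-invariant statistic with the
one-column law.
\item[(c)] A statistic that is invariant under $\mathcal M$ and under one
nonsingular matrix outside $\mathcal M$ equals a fully invariant statistic a.e.
\end{enumerate}
\end{theorem}

Here and below, a statistic defined on an invariant set of full measure is given
an arbitrary fixed value elsewhere.

\begin{proof}
(a) Restrict attention to matrices whose $m\times m$ minors are all nonzero. For
a list $J$ of $m-2$ column indices and further indices $a,b,c,d$, all distinct,
define the cross-ratio
\[
 r_{J,a,b,c,d}(\bl Y)=\frac{[Jac]\,[Jbd]}{[Jad]\,[Jbc]},
\]
where $[Jac]$ is the determinant of the indicated columns. It is unchanged by
left multiplication by $GL(m)$ and by rescaling of the columns. Let
$\bl r(\bl Y)$ be the vector of all cross-ratios in a fixed order. For a
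permutation $\sigma$, let
$\bl Y_\sigma=(\bl y_{\sigma(1)},\ldots,\bl y_{\sigma(p)})$.

We claim that the $p!$ vectors $\bl r(\bl Y_\sigma)$ are distinct a.e. Minors
with different column sets are non-proportional irreducible polynomials. As a
rational function, a cross-ratio therefore determines its four column sets. It
also determines $\{a,b,c,d\}$, which is their union minus their intersection.
Since $p\geq m+2$, every set of four indices occurs in this way. So if
$\bl r(\bl Y_\sigma)$ and $\bl r(\bl Y_{\sigma'})$ agree as rational functions,
every four-element set has the same image under $\sigma$ and $\sigma'$. Since
$p\geq5$, this forces $\sigma=\sigma'$, which proves the claim.

Let $\sigma$ minimize $\bl r(\bl Y_\sigma)$ lexicographically, and let $V$ be
the span of $\bl y_{\sigma(1)},\ldots,\bl y_{\sigma(k)}$. Permuting the columns
of $\bl Y$ does not change the collection $\{\bl Y_\sigma\}$, and rescaling them
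does not change $\sigma$. Hence $V$ is $\mathcal M$-invariant. Left
multiplication does not change $\sigma$ either, so Lemma \ref{lem:equiv}
applies.

(b) We use the following theorem of \citet{pillai_meng_2016}: if $\bl x$ and
$\bl x'$ are independent $N_p(\bl 0,\Sigma)$ vectors, and $w_1,\ldots,w_p$ are
nonnegative and sum to one, then $\sum_jw_jx_j/x_j'$ is standard Cauchy. Let $V$
be the line spanned by
\[
 \frac1p\sum_{j=1}^p\frac{\bl y_j}{y_{1j}}=\binom{1}{\bl z}.
\]
This is $\mathcal M$-invariant. Let $\Psi=\bl I$, and let $\bl a$ be a unit
vector in $\mathbb R^{m-1}$. The combination of rows $2,\ldots,m$ with weights
$\bl a$ is an independent copy of the first row, so $\bl a^T\bl z$ is standard
Cauchy. By the Cram\'er--Wold theorem, $\bl z$ has the same law as when $p=1$,
and $V$ is uniform. Finally, $V(\bl L\bl Y)=\bl L\,V(\bl Y)$ for nonsingular
lower triangular $\bl L$. Taking $\bl L\bl L^T=\Psi$ gives the result.

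(c) Take $T$ with values in $[0,1]$, and let $\Gamma$ be the group of $\bl A$
such that $T(\bl Y\bl A)=T(\bl Y)$ a.e. It is closed, because
$\bl A\mapsto T(\bl Y\bl A)$ is continuous in $L^1$ of a normal distribution.
Its Lie algebra contains the diagonal matrices and is stable under conjugation
by $\mathcal M$. If it contained nothing else, every element of $\Gamma$ would
normalize the diagonal matrices and so would lie in $\mathcal M$. Hence it
contains a matrix with a nonzero entry $(i,j)$, $i\neq j$. Diagonal conjugation
scales the off-diagonal entries by distinct non-trivial characters, so the
algebra contains $\bl e_i\bl e_j^T$. By permutation it contains all such
matrices. Since $\Gamma$ also contains a matrix of negative determinant,
$\Gamma=GL(p)$, and F2 applies.
\end{proof}

The rule in (a) is meant as an existence proof and is not computationally
efficient. Part (c) shows that for $p\geq m$ no further linear symmetry can be
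added to it.

\subsection{Compact groups}

To treat a general compact group we need some geometry of the row space.
Identify a point of $\Gr(j,p)$ with its projection matrix $\Pi$. The tangent
vectors at $\Pi$ can be identified with the skew-symmetric matrices $\nu$ that
map the range of $\Pi$ into its kernel and its kernel into its range. Such a
$\nu$ has rank at most $2j$. With the Frobenius inner product, the geodesic in
direction $\nu$ is $e^{t\nu}\Pi e^{-t\nu}$.

A closed subgroup $\mathcal K$ of $O(p)$ acts isometrically by conjugation. If
$\mathfrak k$ is its Lie algebra, the tangent space of the orbit through $\Pi$
is the orthogonal projection of $\mathfrak k$ onto the tangent space at $\Pi$.
So a tangent vector is normal to the orbit exactly when it is orthogonal to
$\mathfrak k$.

The following lemma could be deduced from the classification of transitive
actions on Grassmann manifolds \citep[see][]{onishchik_1994}. We give a direct
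proof.

\begin{lemma}
Let $p\geq5$, and let $\mathcal K$ be a closed subgroup of $O(p)$ that does not
contain $SO(p)$. Then some nonzero skew-symmetric matrix of rank at most eight
is orthogonal to $\mathfrak k$.
\label{lem:rank}
\end{lemma}
\begin{proof}
Suppose not. Then the orbits of $\mathcal K$ in $\Gr(2,p)$ and $\Gr(4,p)$ have
no nonzero normal vectors, and so are open as well as compact. Both manifolds
are connected, so $\mathcal K$ is transitive on each.

Let $P$ be the orthogonal projection of the skew-symmetric matrices onto
$\mathfrak k$. It commutes with conjugation by $\mathcal K$. Write
$a\wedge b=ab^T-ba^T$. The ratio
$\langle P(a\wedge b),a\wedge b\rangle/\|a\wedge b\|^2$ depends only on the
plane spanned by $a$ and $b$, and by transitivity it is a constant $\lambda$.
Define
\[
 Q(a,b,c,d)=\langle(P-\lambda I)(a\wedge b),\,c\wedge d\rangle.
\]
This form is $\mathcal K$-invariant, antisymmetric within each of the pairs
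$(a,b)$ and $(c,d)$, and symmetric under exchange of the pairs. Polarizing
$Q(a,b,a,b)=0$ in $b$ gives $Q(a,b,a,d)=0$. It follows that $Q$ is alternating
in all four arguments.

On an orthonormal four-frame, $|Q|$ therefore depends only on the span of the
frame, and by transitivity it is constant. Given orthonormal $a,b,c$, the linear
function $Q(a,b,c,\cdot)$ vanishes at some unit vector orthogonal to them,
because $p-3\geq2$. So $Q=0$ and $P=\lambda I$. Since $P$ is a projection,
$\lambda$ is zero or one. If $\lambda=0$ then $\mathcal K$ is finite, which
contradicts transitivity. If $\lambda=1$ then $\mathcal K$ contains $SO(p)$.
\end{proof}

We can now determine the compact groups to which the impossibility theorem
extends.

\begin{theorem}
Let $5\leq m\leq p-4$, and let $\mathcal K$ be a compact subgroup of $GL(p)$.
\begin{enumerate}
\item[(a)] If $\mathcal K$ contains a conjugate of $SO(p)$, every
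$\mathcal K$-invariant leakage-free statistic is a.e.\ constant.
\item[(b)] Otherwise there is a $\mathcal K$-invariant statistic with the
$k$-column law, for some $1\leq k<m$.
\end{enumerate}
\label{thm:compact}
\end{theorem}
\begin{proof}
Replacing $T(\bl Y)$ by $T(\bl Y\bl A)$ conjugates the invariance group, and it
preserves both freedom from leakage and the $k$-column law. We may therefore
replace $\mathcal K$ by any conjugate.

(a) We may assume $SO(p)\subset\mathcal K$. Since $p>m$, two matrices with the
same $\bl S$ differ by right multiplication by an element of $SO(p)$. An
invariant statistic is thus a function of $\bl S$, and Theorem \ref{thm:gram}
applies.

(b) A compact group preserves an inner product, so we may assume
$\mathcal K\subset O(p)$. For a smooth function $f$ on $\Gr(m,p)$, the matrix
$-(\nabla f(\Pi))^2$ is symmetric and maps the range of $\Pi$ into itself. Let
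$C_f(\Pi)$ be its restriction to that range. We will find an invariant
polynomial $f$ for which $C_f$ is not always a multiple of the identity, and
then take an eigenspace.

By Lemma \ref{lem:rank} there is a matrix
$\nu=\sum_{i=1}^s\theta_i\,a_i\wedge b_i$ orthogonal to $\mathfrak k$, where
$1\leq s\leq4$, each $\theta_i\neq0$, and the vectors $a_i,b_i$ are orthonormal.
The kernel of $\nu$ has dimension $p-2s\geq m-s$. Let $\Pi_0$ project onto the
span of $a_1,\ldots,a_s$ and $m-s$ independent vectors from this kernel. Then
$\nu$ is a tangent vector at $\Pi_0$, and it is normal to the orbit of $\Pi_0$.

The orbit is a compact submanifold. The squared distance to it is
$\mathcal K$-invariant and is smooth in a tubular neighborhood. For small $t>0$
its gradient at $\Pi_t=e^{t\nu}\Pi_0e^{-t\nu}$ is $2t\nu$. Composing with a
cutoff gives a smooth invariant function $f$ on $\Gr(m,p)$ with this gradient at
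some $\Pi_t$. The operator $C_f(\Pi_t)$ has rank $s$. As $1\leq s\leq 4<m$, it is
not a multiple of the identity.

This property persists under small $C^1$ perturbations of $f$. Approximate $f$
in $C^1$ by a polynomial in the entries of $\Pi$, and average the polynomial
over $\mathcal K$, which does not increase the error. We may thus assume that
$f$ is an invariant polynomial. Its gradient is then the polynomial matrix
$\nabla f(\Pi)=\bl D\Pi-\Pi\bl D$, where $\bl D$ is the Euclidean gradient of
$f$ on the space of symmetric matrices.

For $\bl Y$ of rank $m$, let $\Pi=\bl Y^T\bl S^{-1}\bl Y$ be the projection onto
its row space, and define
\[
 \bl M(\bl Y)=-\bl Y\,(\nabla f(\Pi))^2\,\bl Y^T\bl S^{-1}.
\]
This is the operator $C_f(\Pi)$, carried to $\mathbb R^m$ by the isomorphism
$\bl Y$ from the row space to $\mathbb R^m$. It is therefore diagonalizable with
real eigenvalues. Its entries are rational in $\bl Y$, so it is a multiple of
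the identity only on a null set. Moreover,
\begin{equation}
 \bl M(\bl L\bl Y\bl K)=\bl L\,\bl M(\bl Y)\,\bl L^{-1}
 \quad\text{for }\bl L\in GL(m),\ \bl K\in\mathcal K.
 \label{eqn:M}
\end{equation}

It remains to choose an eigenspace whose dimension does not vary with $\bl Y$.
Over the field of rational functions of $\bl Y$, write the characteristic
polynomial of $\bl M$ as $\prod_j\chi_j^{\,j}$, where the $\chi_j$ are monic and
$\prod_j\chi_j$ is square-free. The discriminant of $\prod_j\chi_j$ is a nonzero
rational function. Hence for a.e.\ $\bl Y$, the matrix $\bl M(\bl Y)$ has
exactly $\deg\chi_j$ eigenvalues of multiplicity $j$. Since it is not a multiple
of the identity, $\deg\chi_k>0$ for some $k<m$.

Whenever $\bl M(\bl Y)$ has an eigenvalue of multiplicity $k$, let $V(\bl Y)$ be
the eigenspace of the largest one. By (\ref{eqn:M}), the domain of $V$ is
invariant on both sides and $V(\bl L\bl Y\bl K)=\bl L\,V(\bl Y)$. The result
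follows from Lemma \ref{lem:equiv}.
\end{proof}

\section{UMP tests beyond the rank-one spiked model}

We now consider tests based on a statistic $V$ with the $k$-column law. These
include tests built from the statistics of Section 4 and, when $k=p<m$, all
fully invariant tests. \citet[Theorem 3]{hoff_2016} found a UMP test in this
class against $\Psi=\bl I+\omega\bl c\bl c^T$, $\omega>0$, with $\bl c$ known.
One might hope for a similar result with several known spikes, or for some other
family with known eigenvectors. For $k=1$, \citet{anderson_1948} showed that a
UMP test exists against $\Psi^{-1}=\bl I+\rho\bl A$, $\rho>0$, for a fixed
symmetric $\bl A$ of any rank. The next theorem shows that this phenomenon
disappears for $2\leq k\leq m-2$, even at a single level and with only two
alternatives. Multiples of $\bl I$ are excluded below because (\ref{eqn:macg})
does not depend on the scale of $\Psi$.

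\begin{theorem}
Let $2\leq k\leq m-2$ and $0<\alpha<1$. Let $\mathcal A$ be a set of row
covariances that contains two non-proportional matrices and no multiple of
$\bl I$. Among tests based on $V$, a UMP level-$\alpha$ test of $H$ against
$\mathcal A$ exists if and only if there is a unit vector $\bl c$ such that each
member of $\mathcal A$ is proportional to some $\bl I+\omega\bl c\bl c^T$, with
all values of $\omega$ of the same sign.
\label{thm:ump}
\end{theorem}
\begin{proof}
For $\Psi=\bl I+\omega\bl c\bl c^T$, the density (\ref{eqn:macg}) is
proportional to $(1-t\omega/(1+\omega))^{-m/2}$, where
$t=\bl c^T\bl U\bl U^T\bl c$. It is increasing in $t$ if $\omega>0$ and
decreasing if $-1<\omega<0$. This gives sufficiency, as in Hoff's proof.

For necessity, take non-proportional $\Psi_1,\Psi_2\in\mathcal A$. For
$\bl W\in\mathbb R^{m\times k}$ of rank $k$, put
\[
 F_i(\bl W)=|\bl W^T\Psi_i^{-1}\bl W|\,/\,|\bl W^T\bl W|.
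\]
Each $F_i$ is a non-constant rational function, so its level sets are null. By
the Neyman--Pearson lemma, a UMP test a.e.\ equals the indicator of
$\{F_i<\gamma_i\}$ for both $i=1$ and $i=2$, for some constants $\gamma_i$. The
polynomials
\[
 q_i(\bl W)=|\bl W^T\Psi_i^{-1}\bl W|-\gamma_i|\bl W^T\bl W|
\]
therefore take both signs and satisfy $q_1q_2\geq0$ everywhere. Each is
symmetric in the columns of $\bl W$ and is a quadratic form in each column
separately.

We first show that $q_2/q_1$ is constant. Choose generic $\bl W^+$ and $\bl W^-$
with $q_1(\bl W^+)>0>q_1(\bl W^-)$, and change one into the other a column at a
time. The sign changes at some step, which by symmetry we may take to involve
the first column. So for an open set of values of the other columns, $q_1$ is an
indefinite form in the first. Fix such values, and take first columns $x$ and
$z$ with $q_1(x)>0>q_1(z)$. The quadratic $\tau\mapsto q_1(x+\tau z)$ has two
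simple real roots. Since $q_1q_2\geq0$, the polynomial $q_2(x+\tau z)$ vanishes
at both, and so is a multiple of $q_1(x+\tau z)$. Hence
$q_2(x)/q_1(x)=q_2(z)/q_1(z)$ for all such $x$ and $z$.

The derivatives of the rational function $q_2/q_1$ in the first column thus
vanish on an open set, and so identically. By symmetry this holds for every
column. Therefore $q_2=aq_1$ with $a>0$, and for some constant $b$,
\begin{equation}
 F_2=aF_1+b.
 \label{eqn:affine}
\end{equation}

At a matrix $\bl U$ with orthonormal columns, the gradient of $\log F_i$ is
$2\Psi_i^{-1}\bl U(\bl U^T\Psi_i^{-1}\bl U)^{-1}-2\bl U$. It vanishes exactly
when the span of $\bl U$ is invariant under $\Psi_i$. By (\ref{eqn:affine}),
$\Psi_1$ and $\Psi_2$ have the same invariant subspaces of dimension $k$. Choose
an orthonormal basis in which $\Psi_1^{-1}$ is diagonal, with entries
$x_1\leq\cdots\leq x_m$. Every axis is an intersection of $k$-dimensional
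coordinate subspaces, so $\Psi_2^{-1}$ is diagonal too, say with entries
$z_1,\ldots,z_m$. Writing $x_I=\prod_{i\in I}x_i$, equation (\ref{eqn:affine})
gives
\begin{equation}
 z_I=ax_I+b\quad\text{for every set $I$ of $k$ indices}.
 \label{eqn:products}
\end{equation}
Comparing two sets that differ in one index shows that $z_i-z_j$ and $x_i-x_j$
have the same sign or are both zero. If $b=0$ it also gives $z_i/z_j=x_i/x_j$,
which would make $\Psi_1$ and $\Psi_2$ proportional. So $b\neq0$.

Let $J$ be a set of $k-2$ indices from $\{3,\ldots,m-2\}$, which exists because
$2\leq k\leq m-2$. Consider the $2\times2$ table with entries
$z_{J\cup\{i,j\}}$, for $i\in\{1,m-1\}$ and $j\in\{2,m\}$. It has rank one.
Computing its determinant from (\ref{eqn:products}) gives
\[
 0=ab\,x_J\,(x_1-x_{m-1})(x_2-x_m).
\]
Thus $m-1$ of the $x_i$ are equal, and so are the corresponding $z_i$. The
matrices $\Psi_1$ and $\Psi_2$ are proportional to rank-one spikes with the same
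direction and sign. Any other member of $\mathcal A$ is non-proportional to at
least one of them, so it shares this direction and sign.
\end{proof}

In particular, for $2\leq k\leq m-2$ no UMP test exists against
$\Psi=\bl I+\omega\bl C\bl C^T$, $\omega>0$, where $\bl C$ has $r$ known
orthonormal columns and $2\leq r\leq m-2$. The restriction on $k$ is needed. For
$k=1$ there is Anderson's family. For $k=m-1$ we have
$|\bl U^T\Psi^{-1}\bl U|=\bl v^T\Psi\bl v/|\Psi|$, where $\bl v$ is a unit normal
to $V$, and so a UMP test exists against any family $\Psi=\bl I+\rho\bl A$,
$\rho>0$.

\section{Discussion}

Lemma \ref{lem:equiv} uses only that $\bl Z$ has a density and that its law is
unchanged by orthogonal transformations on the left. The leverage rule and the
constructions in Theorems \ref{thm:monomial}(a) and \ref{thm:compact}(b)
therefore remain exact in elliptically contoured models with a density, and
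Theorem \ref{thm:ump} applies to them unchanged. Theorems \ref{thm:noise} and
\ref{thm:gram} use normality. They constrain any statistic that is required to
be leakage-free over a class of error distributions that includes the normal.

The positive and negative results should be read together. Selecting variables
by leverage removes the arbitrariness of taking the first $k$, at no cost in
power. It does not remove the noise, since Theorem \ref{thm:noise} applies to
symmetric statistics as well. When $p$ is much larger than $m$, this is a reason
to require an exact level but to let the power depend on $\Sigma$.

Several questions remain. We do not know which $k$-column laws can be attained
by $\mathcal M$-invariant statistics when $p$ is $m$ or $m+1$, beyond the case
$k=1$. Theorem \ref{thm:compact} does not identify the attainable values of $k$
for a given group, and it does not cover $m\leq4$ or $p\leq m+3$. A
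classification of non-compact groups would also be of interest. Among those
containing $\mathcal M$, Theorem \ref{thm:monomial} shows that when $p\geq m$,
only $\mathcal M$ itself admits a non-constant, invariant, leakage-free
statistic.

\end{document}
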